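\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ti}{T_{\mathrm{inf}}}
\newcommand{\Tg}{T_{\mathrm{geo}}}
\newcommand{\Tf}{T_{\mathrm{fr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Minimal time for the exact boundary controllability of diagonal hyperbolic systems with constant velocities in convex domains of any dimension}
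\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider transport equations with constant non-zero velocities in a bounded convex domain of $\R^d$, coupled by a continuous time-independent matrix. All incoming components are controlled, except possibly on one flat non-characteristic wall, where they are given by a constant reflection matrix. We characterize the minimal time of exact controllability for every such coupling, and we give an explicit formula when the coupling is analytic or generic. Unlike in dimension one, a smooth coupling can increase this time. The time is independent of the coupling, for all velocities and reflection matrices, if and only if $d=1$, or there is no wall and the domain is planar or an ellipsoid. When there is no wall we also determine its supremum over all couplings.
\end{abstract}

\section{Introduction and main results}

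This article is concerned with the time needed to control $n$ coupled transport equations from the boundary of a bounded convex open set $\Omega\subset\R^d$, $d\ge1$. Linearized discrete-velocity kinetic models are typical examples (see e.g. \cite{YY23}). The system is
\begin{equation}\label{syst}
\begin{cases}
\partial_t y_i+v_i\cdot\nabla y_i=\sum_{j=1}^n m_{ij}(x)y_j & \text{in }(0,T)\times\Omega,\\
y_+=Qy_- & \text{on }(0,T)\times\Gamma_0,\\
y_i=u_i & \text{on }(0,T)\times\Gamma_i,\\
y(0,\cdot)=y^0 & \text{in }\Omega.
\end{cases}
\end{equation}
The velocities $v_i\in\R^d\setminus\{0\}$ are constant and not necessarily distinct. The internal coupling is the real matrix $M=(m_{ij})\in C^0(\Ob)^{n\times n}$. The set $\Gamma_0$, called the wall, carries no control. Let $\lambda_i$ be the last coordinate of $v_i$. Throughout the article we are in one of the two following configurations.
\begin{itemize}
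\item \emph{One wall.} We have $\Omega\subset\{x_d>0\}$, and $\Gamma_0\ne\emptyset$ is the interior of $\partial\Omega\cap\{x_d=0\}$ in the hyperplane $\{x_d=0\}$. For some $1\le p<n$, $\lambda_i>0$ if $i\le p$ and $\lambda_i<0$ if $i>p$. The subscripts $+$ and $-$ refer to these two groups of indices, $\Lambda_\pm$ are the corresponding diagonal matrices of the $\lambda_i$, and $Q\in\R^{p\times(n-p)}$.
\item \emph{No wall.} We have $\Gamma_0=\emptyset$. We then choose coordinates such that $\Ob\subset\{x_d>0\}$ and no $\lambda_i$ vanishes.
\end{itemize}
With $\nu$ the outer normal, we set $\Gamma_i=\{x\in\partial\Omega\setminus\overline{\Gamma_0}:\ v_i\cdot\nu(x)<0\}$. The control $u_i$ is square integrable for the measure $|v_i\cdot\nu|\,dt\,d\sigma$.

For $y^0\in L^2(\Omega)^n$, \eqref{syst} has a unique solution along the characteristics $y\in C^0([0,T];L^2(\Omega)^n)$. Indeed, for a given right-hand side one computes $y_-$ and then $y_+$ explicitly, and the coupling is added by Picard iteration. The system is \emph{exactly controllable in time $T$} if any $y^0$ can be driven to any value of $y(T)$ in $L^2(\Omega)^n$. This property persists when $T$ increases. We denote by $\Ti(M)\in[0,+\infty]$ the infimum of the times for which it holds.

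In dimension one, the search for the minimal time goes back to Russell \cite{Rus78}. After the works of Weck \cite{Wec82} and of Coron and Nguyen \cite{CN19}, it was settled for exact controllability by Hu and Olive \cite{HO21}. They assume that two speeds which agree at one point agree everywhere. They prove that the time is finite exactly when $\rank Q=p$, that it can be read off a canonical $UL$--decomposition of $Q$, and that it does not depend on $M$. For null controllability the time does depend on $M$; see \cite{HO22} for its extreme values and \cite{HO26} for a survey. Coron and Nguyen \cite{CN21} also showed, still for $d=1$, that a smooth \emph{time-dependent} coupling can increase the null control time, and they obtained positive results under analyticity in time.

In several dimensions, the results that we know of give sufficient control or observation times by means of Carleman estimates \cite{KY07,FTY21,LLWY26}, or concern stabilization \cite{YY23}. The proof of \cite{HO21} does not extend. It rests on the fact that a coupling between different speeds changes the input map by a compact operator. For $d\ge2$, the components $i$ and $j$ resonate at all the frequencies orthogonal to $v_i-v_j$, and this compactness is lost. The degenerate situation of \cite[Appendix C]{HO21} is thus, in a sense, always present. Our goal is to find what becomes of the theorem of Hu and Olive in any dimension.

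We first introduce a geometric time. Consider the condition
\begin{equation}\label{R}
\Gamma_0=\emptyset\quad\text{or}\quad\rank Q=p .
\end{equation}
Let $\ell_i=\max\{\tau:\ \tau v_i\in\Ob-\Ob\}$ be the longest crossing time at velocity $v_i$. For $x\in\overline{\Gamma_0}$, let
$$T_i(x)=\max\{\tau\ge0:\ x+\tau\,\mathrm{sign}(\lambda_i)v_i\in\Ob\}.$$
If $\rank Q=p$, we set
\begin{equation}\label{TQ}
T_Q(x)=\max_{\eta\in\R^p\setminus\{0\}}\Big(\min_{\eta_i\ne0}T_i(x)+\min_{(Q^*\eta)_j\ne0}T_{p+j}(x)\Big).
\end{equation}
This number is computed by Gaussian elimination. Renumber the components so that $T_1(x)\le\dots\le T_p(x)$ and $T_{p+1}(x)\ge\dots\ge T_n(x)$. Add to the $i$-th row of $Q$ a combination of the rows below it, and let $c_i(x)$ be the smallest position of the last non-zero entry that can be achieved. Sorting the vectors $\eta$ by their first non-zero entry gives
$$T_Q(x)=\max_{1\le i\le p}\big(T_i(x)+T_{p+c_i(x)}(x)\big).$$
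The $c_i(x)$ are the indices of the canonical $UL$--decomposition of \cite{HO21}, for an ordering that now varies along the wall. Under \eqref{R} we define
\begin{equation}\label{Tgeo}
\Tg=\max\Big(\max_{1\le i\le n}\ell_i,\ \sup_{x\in\Gamma_0}T_Q(x)\Big),
\end{equation}
where the second term is omitted if $\Gamma_0=\emptyset$.

\begin{theorem}\label{thm formula}
Let $M\in C^0(\Ob)^{n\times n}$.
\begin{enumerate}[(i)]
\item $\Ti(M)$ is finite if and only if \eqref{R} holds.
\item Assume \eqref{R}. Then $\Ti(M)\ge\Tg$, with equality if $M$ is real analytic near $\Ob$. The matrices for which equality holds form a dense $G_\delta$ subset of $C^0(\Ob)^{n\times n}$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\Omega=(0,1)^2$, with the wall $x_2=0$ and the Broadwell velocities $(1,1)$, $(-1,1)$, $(1,-1)$, $(-1,-1)$. Then $\ell_i=1$, $T_1=T_4=1-x_1$ and $T_2=T_3=x_1$. For invertible $Q$ we find $\Tg=1$ if $q_{11}q_{22}\ne0$, as for specular reflection, and $\Tg=2$ otherwise, as for bounce-back reflection.
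\end{example}

To treat every $M$ we have to describe the resonances. We write $q=(t,x_1,\dots,x_{d-1})\in\R^d$ and $s=x_d$, and we define $w_i$, $\gamma_i$ and $X_i$ by
$$w_i=(1,v_i)=\lambda_i(\gamma_i,1),\qquad X_i=\partial_t+v_i\cdot\nabla=\lambda_i(\partial_s+\gamma_i\cdot\nabla_q).$$
Let $\E$ be the finite family of the subspaces of $\R^d$ spanned by some of the vectors $\gamma_i-\gamma_j$, including $\{0\}$. For $E\in\E$ and $a\in\R^d$, the \emph{book} $(E,a)$ consists of the \emph{pages}
$$\Sigma_i=\{(a+e+s\gamma_i,s):\ e\in E,\ s\ge0\},\qquad 1\le i\le n,$$
with the measure $de\,ds$. The field $X_i$ is tangent to $\Sigma_i$. The pages $\Sigma_i$ and $\Sigma_j$ coincide if $\gamma_i-\gamma_j\in E$. Otherwise they meet only along the \emph{spine} $\{s=0\}$. A function on the book is a family $z=(z_i)$ with $z_i$ defined on $\Sigma_i$. We set
\begin{equation}\label{LE}
(L^Ez)_i=X_iz_i+\sum_{j:\ \gamma_i-\gamma_j\in E}m_{ji}z_j .
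\end{equation}
The adjoint wall condition is described by $\B=\{b\in\mathbb C^n:\ Q^*\Lambda_+b_++\Lambda_-b_-=0\}$. We put $\B=\{0\}$ if there is no wall.

\begin{definition}
An \emph{invisible solution of duration $T$} is a non-zero square integrable solution of $L^Ez=0$ on the part $\{0<t<T\}$ of a book, which vanishes for $x\notin\Ob$ and whose trace on this part of the spine takes its values in $\B$.
\end{definition}

The trace exists because $z_i$ is absolutely continuous along almost every characteristic of $\Sigma_i$.

\begin{theorem}\label{thm books}
For every $M\in C^0(\Ob)^{n\times n}$, $\Ti(M)$ is the supremum of the durations of the invisible solutions. It is enough to consider the books such that $E$ does not contain the time direction $(1,0,\dots,0)$.
\end{theorem}

For $d=1$ only $E=\{0\}$ remains, which explains why $M$ plays no role in that case. For $d\ge2$ a page can be transverse to the time direction. A coefficient that depends only on $x$ then acts on this page as an arbitrary time-dependent coefficient. The next result tells exactly in which domains this can affect the minimal time.

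\begin{theorem}\label{thm domains}
For given $\Omega$ and $\Gamma_0$, the following properties are equivalent.
\begin{enumerate}[(i)]
\item For all $n$, $v_1,\dots,v_n$ and $Q$ as above, $\Ti(M)$ does not depend on $M\in C^0(\Ob)^{n\times n}$.
\item Either $d=1$, or $\Gamma_0=\emptyset$ and $d=2$, or $\Gamma_0=\emptyset$ and $\Omega$ is an ellipsoid.
\end{enumerate}
If (ii) fails, then $\Ti(M)>\Ti(0)$ for some system with $n\le6$ and $M\in C^\infty(\Ob)^{n\times n}$.
\end{theorem}

Without a wall, the largest possible effect of the coupling is also a geometric quantity.

\begin{definition}
Let $\Gamma_0=\emptyset$. A \emph{frame of duration $T$} is a compact set $F\subset[0,T]\times\Ob$ that meets $\{0<t<T\}$ and has the two following properties.
\begin{enumerate}[(a)]
\item Each point of $F$ with $0<t<T$ is interior to a segment contained in $F$ and parallel to some $w_i$.
\item The affine hull of $F$ contains no line parallel to the time axis.
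\end{enumerate}
We denote by $\Tf$ the supremum of the durations of the frames.
\end{definition}

\begin{theorem}\label{thm frames}
If $\Gamma_0=\emptyset$, then $\sup_M\Ti(M)=\Tf$, whether $M$ ranges over $C^0(\Ob)^{n\times n}$ or over $C^\infty(\Ob)^{n\times n}$.
\end{theorem}

A single characteristic is a frame. However, segments can also rest on one another in a cycle, so that a frame may last longer than every characteristic.

\begin{remark}
Several tools come from earlier work. We iterate the compactness-uniqueness method \cite{BLR92,DO18,HO21} along the family $\E$. Analyticity is used through translations, in the spirit of the parameter trick of Angenent \cite{Ang90}. Cycles of segments are known in the theory of separately convex functions \cite{AH86,Tar93}, and Lemma \ref{lem peel} adapts the removal procedure of \cite{MP98}. The example of Appendix \ref{app wall} places on a page the time-dependent phenomenon discovered in \cite{CN21}.
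\end{remark}

\begin{remark}
We do not treat variable velocities, discontinuous couplings, or controllability at the time $\Ti(M)$ itself. In particular, for $d=1$ we recover the result of \cite{HO21} only for constant speeds and continuous $M$.
\end{remark}

The plan is as follows. Section \ref{sec setting} contains the duality argument and two basic estimates. Section \ref{sec star} deals with the case $E=\{0\}$. Theorems \ref{thm formula} and \ref{thm books} are proved in Section \ref{sec stab}, Theorem \ref{thm frames} in Section \ref{sec frames} and Theorem \ref{thm domains} in Section \ref{sec domains}. Two constructions are given in the appendices.

\section{Abstract setting}\label{sec setting}

We extend $M$ to a continuous function with compact support in $\R^d$. If $M$ is analytic near $\Ob$, we keep this property. For small $r\ge0$ we set
$$K_r=\{x:\ x_d\ge0,\ \mathrm{dist}(x,\Omega)\le r\}.$$
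The letter $J$ denotes a bounded open time interval, and $\|\cdot\|_J$ is the $L^2$ norm on $\{t\in J\}$, either on a book or on the half-space $\{x_d>0\}$.

Let $D_{E,a}(J,r)$ be the space of the complex functions $z$ on the part $\{t\in J\}$ of the book $(E,a)$ such that $z_i,X_iz_i\in L^2$, $z=0$ for $x\notin K_r$, and the trace of $z$ on the spine is in $\B$. It is a Hilbert space for the graph norm. If $\psi\in C_c^\infty(J)$, then $\psi z_i\in H^1(0,+\infty;L^2(E))$ in the coordinates $(e,s)$ of $\Sigma_i$.

\begin{lemma}\label{lem energy}
Let $z\in D_{E,a}(J,r)$ and $\mu=\max_i|\lambda_i|^{-1}$.
\begin{enumerate}[(i)]
\item If \eqref{R} holds and $J'\subset J$ is a non-empty interval, then, with $C$ independent of $z$, $a$ and $r$,
\begin{equation}\label{energy}
\|z\|_J\le C\big(\|z\|_{J'}+\|L^Ez\|_J\big).
\end{equation}
\item If $J=(t_0-\delta,t_0+\delta)$, $L^Ez=0$ and $z=0$ for $s>s_0$, then $z=0$ where $|t-t_0|<\delta-\mu(s_0-s)$.
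\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{R}, $|b_+|$ and $|b_-|$ are comparable on $\B$. Hence there are $\kappa_i>0$ such that $\sum_i\kappa_i\lambda_i|b_i|^2\le0$ on $\B$. For $0\le\psi\in C_c^\infty(J)$, we integrate $\kappa_iX_i(\psi\ee^{-\tau t}|z_i|^2)$ over $\Sigma_i$ and sum over $i$. The result is non-negative, so that
$$\sum_i\kappa_i\int(\tau\psi-\psi')\ee^{-\tau t}|z_i|^2\le2\sum_i\kappa_i\int\psi\,\ee^{-\tau t}|z_i|\,|X_iz_i| .$$
For large $\tau$ the terms containing $M$ are absorbed. Let $\psi$ rise from $0$ to $1$ inside $J'$ and decrease arbitrarily close to the right end of $J$. This bounds $z$ to the right of $J'$. To the left we use $\ee^{\tau t}$ and weights $\kappa_i$ giving the opposite sign on $\B$.

For (ii), let $N(s)$ be the $L^2(de)$ norm of $z$ on the part of the indicated region at height $s$. Integration along the characteristics gives $N(s)\le C\int_s^{s_0}N$, whence $N=0$.
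\end{proof}

On the half-space we set $(Lz)_i=X_iz_i+\sum_jm_{ji}z_j$. A \emph{test function} is a smooth compactly supported function on $\overline J\times\{x_d\ge0\}$ with values in $\B$ on $\{x_d=0\}$. We consider the estimate
\begin{equation}\label{obs}
\|z\|_J\le C\|Lz\|_J .
\end{equation}

\begin{proposition}\label{prop dual}
Let $J$ have length $T$.
\begin{enumerate}[(i)]
\item If \eqref{syst} is exactly controllable in time $T$, then \eqref{obs} holds for the test functions supported in $\overline J\times(\Omega\cup\Gamma_0)$.
\item Assume \eqref{R}. If \eqref{obs} holds for the test functions supported in $\overline J\times K_r$, for some $r>0$, then \eqref{syst} is exactly controllable in time $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $J=(0,T)$ and work with real functions.
\begin{enumerate}[1)]
\item Add a source $f\in L^2$ to the equations. By exact controllability and the open mapping theorem, there is a controlled solution with $y(0)=y(T)=0$ and $\|y\|_J\le C\|f\|_J$. We integrate by parts against $z$. The wall term vanishes, because
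\begin{equation}\label{wallterm}
\textstyle\sum_i\lambda_iy_ib_i=(y_+-Qy_-)\cdot\Lambda_+b_+,\qquad b\in\B .
\end{equation}
Thus $\int f\cdot z=-\int y\cdot Lz$, and the choice $f=z$ gives (i).

\item For (ii) it is enough to reach a given $y^1$, extended by zero, from $y^0=0$. Integrating $\sum_i\kappa_iX_i(t|z_i|^2)$ and using \eqref{obs}, we get $\|z(T)\|_{L^2}\le C\|Lz\|_J$. By the Hahn--Banach theorem there is $y\in L^2$ such that
\begin{equation}\label{weak}
\iint y\cdot Lz=\int y^1\cdot z(T)
\end{equation}
for all the test functions supported in $\overline J\times K_r$. In the interior of $K_r$, $y$ therefore solves the equations, with $y(0)=0$ and $y(T)=y^1$.

Let $\theta(x)$ be a cut-off function equal to $1$ near $\Ob$ and supported at distance less than $r$ from $\Omega$. Then $X_i(\theta y_i)\in L^2$. Every characteristic of $[0,T]\times\{x_d\ge0\}$ has an end at $t=0$ or at $t=T$. Hence the supremum of $|\theta y_i|$ along a characteristic is square integrable over the set of characteristics. So $y_i$ has traces on $\Gamma_i$ and $\Gamma_0$ that are square integrable for $|v_i\cdot\nu|\,dt\,d\sigma$. By \eqref{wallterm} and \eqref{weak}, $y_+=Qy_-$ on $\Gamma_0$. The traces on the sets $\Gamma_i$ are the desired controls.\qedhere
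\end{enumerate}
\end{proof}

\section{Invisible solutions in the absence of resonance}\label{sec star}

When $E=\{0\}$, the pages are half-lines issued from one point $(t_0,x)$ with $x_d=0$.

\begin{proposition}\label{prop star}
For every $M$, the supremum of the durations of the invisible solutions with $E=\{0\}$ is $\Tg$ if \eqref{R} holds, and $+\infty$ otherwise.
\end{proposition}

\begin{proof}
We may consider real solutions. The components with a given velocity solve a linear differential equation along their half-line. The vector that they form is thus identically zero or nowhere zero. In the second case, the half-line must stay in $\Ob$ for $0<t<T$.
\begin{enumerate}[1)]
\item If $t_0\notin(0,T)$, there is no condition on the spine. An invisible solution then amounts to a characteristic that stays in $\Ob$ during the whole interval. One exists if and only if $T\le\max_i\ell_i$.

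\item If $t_0\in(0,T)$, the solution is determined by its trace $b\in\B\setminus\{0\}$. So there is a wall and $x\in\overline{\Gamma_0}$. The solution is invisible if and only if
$$T-t_0\le T_i(x)\ \text{ when } i\le p,\ b_i\ne0,\qquad t_0\le T_j(x)\ \text{ when } j>p,\ b_j\ne0 .$$
The vector $\eta=\Lambda_+b_+$ is arbitrary, and $b_-$ has the same zero entries as $Q^*\eta$. All the $T_i$ are positive on $\Gamma_0$.

If $\rank Q<p$, we take $x\in\Gamma_0$, $b_-=0$ and $t_0$ close to $T$, and every $T$ is a duration. If $\rank Q=p$, the conditions imply $T\le T_Q(x)$. Conversely they can be met if $x\in\Gamma_0$ and $T\le T_Q(x)$. Finally, for fixed $\eta$ the bracket in \eqref{TQ} is concave in $x$, so that $T_Q$ has the same supremum on $\Gamma_0$ and on $\overline{\Gamma_0}$.\qedhere
\end{enumerate}
\end{proof}

\section{Characterization and stability of the minimal time}\label{sec stab}

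\subsection{Sufficient conditions}

In this part we assume \eqref{R}. We identify $e\in\R^d$ with the vector $(e,0)$ of the variables $(q,s)$, and we regard $M$ as a function of $(t,x)$. We call $e\ne0$ an \emph{analytic direction} if, for some $r>0$, the map $h\mapsto M(\cdot+he)\in C^0(K_r)^{n\times n}$ is real analytic near $h=0$. The time direction is always analytic. Every direction is analytic if $M$ is analytic near $\Ob$.

\begin{proposition}\label{prop suff}
Let $T_*$ be the supremum of the durations of the invisible solutions for which $E$ contains no analytic direction. Then $\Ti(M)\le T_*$.
\end{proposition}

We say that $E$ is \emph{observable in time $T$} if there are $r,C>0$ such that
\begin{equation}\label{obsE}
\|z\|_J\le C\|L^Ez\|_J,\qquad z\in D_{E,a}(J,r),
\end{equation}
for every $a$ and every $J$ of length $T$. By translation in time, one such $J$ suffices. We prove observability by induction on $E$. The first lemma says that the high frequencies on a book are governed by smaller books.

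\begin{lemma}\label{lem compact}
Assume that every $E'\in\E$ with $E'\subsetneq E$ is observable in time $T_1$, with radius $r_1$. Then, for every $a$, every $J$ of length greater than $T_1$ and every $r<r_1$, the operator $L^E:D_{E,a}(J,r)\to L^2$ has a finite-dimensional kernel and a closed range.
\end{lemma}

\begin{proof}
Let $z=z^k$ tend weakly to $0$ in $D_{E,a}(J,r)$, with $L^Ez\to0$ in $L^2$. It suffices to show that $z\to0$ strongly. By \eqref{energy}, we only need $\|z\|_{J_1}\to0$ for one interval $J_1\Subset J$ of length $T_1$. We write $o(1)$ for sequences that tend to $0$ for the norm $\|\cdot\|_{J_1}$.
\begin{enumerate}[1)]
\item We use Fourier multipliers $\chi(D)$ in the variable $e\in E$. They commute with the fields $X_i$ and preserve the condition on the spine. Let $g\in C_c^0(E)$. We recall two classical facts (see \cite{Tar90}). The operator $g\,b(D)$ is compact on $L^2(E)$ if $b$ is continuous and tends to $0$ at infinity. The commutator $[g,\chi(D)]$ is compact if $\chi$ is smooth and positively homogeneous of degree $0$ outside a ball.

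For $\varphi\in C_c^\infty(J)$, the restrictions of $\varphi z_j$ to the slices $\{s=\text{const}\}$ are uniformly bounded in $L^2(E)$, and each of them tends weakly to $0$. By dominated convergence in $s$, a bounded family of compact operators applied slice by slice sends $\varphi z_j$ to a sequence that tends to $0$ in $L^2$. All the terms $o(1)$ below come from this observation or from $L^Ez\to0$.

\item For a unit vector $\zeta_0\in E$, let $E'$ be spanned by the $\gamma_i-\gamma_j$ that lie in $E\cap\zeta_0^\perp$. Then $E'\subsetneq E$ and, for $\zeta$ in a conic neighborhood of $\zeta_0$,
\begin{equation}\label{nonres}
|(\gamma_i-\gamma_j)\cdot\zeta|\ge c|\zeta|\quad\text{whenever }\gamma_i-\gamma_j\in E\setminus E',
\end{equation}
with $c>0$. We take a finite smooth partition of unity $1=\chi_0+\sum_{l\ge1}\chi_l$ on $E$. Here $\chi_0$ has compact support. Each other $\chi_l$ vanishes near $0$, is homogeneous of degree $0$ outside a ball, and is supported in one of these cones. If $E=\{0\}$ there is only $\chi_0$.

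Let $\psi\in C_c^\infty(J)$ be equal to $1$ near $\overline{J_1}$ and put $Z=\psi z$. Let $\theta(x)$ be a cut-off function equal to $1$ near $K_r$ and supported at distance less than $r_1$ from $\Omega$. For $t\in J_1$ we have $z=\sum_{l\ge0}\theta\chi_l(D)Z$, and the term $l=0$ is $o(1)$.

\item Fix $\chi=\chi_l$ with $l\ge1$, and the corresponding $E'$. Let $Y=\theta\chi(D)Z$. Then
$$(L^EY)_i=(X_i\theta)\chi(D)Z_i+\theta\chi(D)\big(\psi'z_i+\psi(L^Ez)_i\big)+\theta\sum_{\gamma_i-\gamma_j\in E}[m_{ji},\chi(D)]Z_j=o(1).$$
For the terms containing $X_i\theta$ and $\psi'$, we have commuted a cut-off function with $\chi(D)$ and used that $(X_i\theta)Z_i=0$ and that $\psi'=0$ near $\overline{J_1}$.

We now remove the non-resonant couplings. Let $\sum'$ denote the sum over the $j$ such that $\gamma_i-\gamma_j\in E\setminus E'$. Given $\eps>0$, choose smooth functions $g_{ij}(x)$, supported in $K_{r_1}\cap\{x_d>0\}$, such that
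$$\int_0^\infty\sup_{x_1,\dots,x_{d-1}}|g_{ij}-\theta m_{ji}|^2\,dx_d\le\eps^2 .$$
Set
$$R_i={\sum_j}'g_{ij}\,b_{ij}(D)Z_j,\qquad b_{ij}(\zeta)=\frac{\chi(\zeta)}{\ii\lambda_i(\gamma_i-\gamma_j)\cdot\zeta}.$$
By \eqref{nonres}, $b_{ij}$ tends to $0$ at infinity, so that $R=o(1)$. We have $X_i=\frac{\lambda_i}{\lambda_j}X_j+\lambda_i(\gamma_i-\gamma_j)\cdot\nabla_q$. Expressing $X_jZ_j$ by means of $L^Ez$, we obtain $X_iR_i=\sum'_jg_{ij}\chi(D)Z_j+o(1)$. Consequently,
$$\big(L^{E'}(Y+R)\big)_i={\sum_j}'(g_{ij}-\theta m_{ji})\chi(D)Z_j+o(1).$$
The norm of the sum is at most $C\eps$, by the uniform bound on the slices.

\item Since $R$ vanishes near the spine, $Y+R\in D_{E,a}(J_1,r_1)$. The book $(E,a)$ is foliated by the books $(E',a+e)$, $e\in E\cap(E')^\perp$. We apply \eqref{obsE} on almost each of them and integrate in $e$. This gives $\limsup\|Y\|_{J_1}\le C\eps$ with $C$ independent of $\eps$. Hence $Y=o(1)$, and finally $z=o(1)$.\qedhere
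\end{enumerate}
\end{proof}

\begin{lemma}\label{lem analytic}
Under the assumption of Lemma \ref{lem compact}, suppose that $E$ contains an analytic direction $e$. Then no book $(E,a)$ carries an invisible solution of duration $T>T_1$.
\end{lemma}

\begin{proof}
Suppose that there is one.
\begin{enumerate}[1)]
\item For small $r>0$, let $J_r=(r,T-r)$ and let $N_r$ be the kernel of $L^E$ in $D_{E,a}(J_r,r)$. It is finite-dimensional. By \eqref{energy}, it is non-trivial and the restriction $N_r\to N_{r'}$ is injective for $r<r'$. Hence $\dim N_r$ is constant for small $r$. We fix a small $r$ such that $\dim N_r=\dim N_{2r}=k\ge1$.

\item Let $D=D_{E,a}(J_{2r},2r)$, and let $L_h:D\to L^2$ be the operator $L^E$ with $M$ replaced by $M(\cdot+he)$. It is analytic in $h$. Write $D=N_{2r}\oplus D'$ and let $\pi$ be the orthogonal projection onto the closed range of $L_0$. For $|h|<h_0$, $\pi L_h$ is an isomorphism from $D'$ onto this range. If $z^1,\dots,z^k$ is a basis of $N_r$, then
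$$f^l(h)=z^l-(\pi L_h|_{D'})^{-1}\pi L_hz^l,\qquad 1\le l\le k,$$
is a basis of $\ker\pi L_h$ that depends analytically on $h$. After reducing $h_0$, the translates $z^l(\cdot+he)$ belong to $\ker L_h$ and are linearly independent. So the two families span the same space for $|h|<h_0$.

\item Let $S_i=\bigcup_l\supp z_i^l$, and let $P\in\Sigma_i\setminus S_i$ with $t(P)\in J_{2r}$. For $h$ close to $0$, the functions $z_i^l(\cdot+he)$ vanish on a fixed neighborhood of $P$, and so do the $f_i^l(h)$. By analyticity, the $f_i^l(h)$ vanish there for all $|h|<h_0$. Thus $P+he\notin S_i$ for all $|h|<h_0$, where $h_0$ does not depend on $P$. It follows that the non-empty set $S=\bigcup_iS_i\cap\{t\in J_{2r}\}$ is the intersection of $\{t\in J_{2r}\}$ with a union of lines parallel to $e$.

Since $S$ is bounded, $e$ has a non-zero time component. Since $s$ is constant along $e$, the supremum $s_0>0$ of $s$ on $S$ is attained at a point with $t=T/2$. By Lemma \ref{lem energy} (ii), all the $z^l$ vanish near this point, a contradiction.\qedhere
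\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop suff}]
We show by induction on $\dim E$ that $E$ is observable in every time greater than $T_*$. Let $T>T_*$. No book $(E,a)$ carries an invisible solution of duration $T$, either by definition of $T_*$ or by Lemma \ref{lem analytic}.

Fix $a$. The kernels of $L^E$ in $D_{E,a}((0,T),r)$ are finite-dimensional, decrease as $r\downarrow0$, and have a trivial intersection. One of them, say for $r=r_a$, is therefore trivial. Since the range is closed, \eqref{obsE} holds on $D_{E,a}((0,T),r_a)$.

Let $\eps>0$ be small, let $J=(-\eps,T+\eps)$, and let $\omega$ be the modulus of continuity of $M$. For $a'$ close to $a$ and $z\in D_{E,a'}(J,r_a/2)$, we apply the last estimate to $z(\cdot+a'-a)$ and then use \eqref{energy}. This yields
$$\|z\|_J\le C_a\big(\|L^Ez\|_J+\omega(|a'-a|)\|z\|_J\big).$$
The last term is absorbed for $a'$ in a neighborhood of $a$. The books that meet $\overline J\times K_r$ are represented by a compact set of values of $a$. A finite covering shows that $E$ is observable in time $T+2\eps$, which completes the induction.

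For the largest element $E$ of $\E$ we have $L^E=L$. Integrating the square of \eqref{obsE} over $a\in E^\perp$ gives \eqref{obs}, and Proposition \ref{prop dual} (ii) applies.
\end{proof}

\subsection{Necessary conditions}

Here \eqref{R} is not assumed.

\begin{proposition}\label{prop nec}
If there is an invisible solution of duration $T$, then $\Ti(M)\ge T$.
\end{proposition}

\begin{proof}
Let $z$ be such a solution on a book $(E,a)$. Suppose that \eqref{syst} is exactly controllable in a time $T'<T$. Choose $J\Subset(0,T)$ of length $T'$ with $\|z\|_J>0$.
\begin{enumerate}[1)]
\item Formula \eqref{LE} also defines $L^E$ on the half-space. We claim that $\|A\|_J\le C\|L^EA\|_J$ for the test functions $A$ supported in $\overline J\times(\Omega\cup\Gamma_0)$.

Choose $\zeta\in E^\perp$ such that $\zeta\cdot(\gamma_i-\gamma_j)\ne0$ whenever $\gamma_i-\gamma_j\notin E$, and let $\varphi_i=\zeta\cdot(q-s\gamma_i)$. These phases agree on $\{s=0\}$ and satisfy $X_i\varphi_i=0$. If $\gamma_i-\gamma_j\in E$, then $\varphi_i=\varphi_j$. Otherwise $X_i\varphi_j$ is a non-zero constant. Take $g_{ij}\in C_c^\infty(J\times\Omega)$ with $\|g_{ij}-m_{ji}A_j\|_J\le\eps$. The test functions
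$$A_i^k=\ee^{\ii k\varphi_i}A_i-\sum_{\gamma_i-\gamma_j\notin E}\frac{g_{ij}\,\ee^{\ii k\varphi_j}}{\ii k\,X_i\varphi_j}$$
satisfy $\|A^k\|_J\to\|A\|_J$ and $\limsup_k\|LA^k\|_J\le\|L^EA\|_J+n^2\eps$. The claim follows from Proposition \ref{prop dual} (i).

\item The same estimate holds on any book $(E,a')$ for the functions $Z$ with the following properties: $Z_i\in H^1(0,+\infty;L^2(E))$, the trace of $Z$ is in $\B$, and $Z$ has compact support in $\R\times(\Omega\cup\Gamma_0)$.

Indeed, replace $Z_i(e,s)$ by $Z_i(e,\max(s-\delta,0))$ and mollify at a scale smaller than $\delta$. This preserves the trace condition. It also preserves the support condition for small $\delta$, since $\Omega\cup\Gamma_0$ is open in $\{x_d\ge0\}$. So we may assume that $Z$ is smooth. We then apply step 1) to
$$A_i(a'+e+f+s\gamma_i,s)=\beta(f)Z_i(e,s),\qquad e\in E,\ f\in E^\perp,$$
where $\beta\in C_c^\infty(E^\perp)$ has norm $1$ in $L^2$. We shrink the support of $\beta$ to $\{0\}$ and use the continuity of $M$.

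\item Let $z^\sigma$ be the image of $z$ under the homothety of ratio $\sigma<1$ and center $(0,x_0)$. If there is a wall we take $x_0\in\Gamma_0$. Otherwise the pages do not interact; we may then assume that $z$ lives on one page, and we take $x_0\in\Omega$. In both cases $z^\sigma$ lives on a book $(E,a')$ and its spatial support is a compact subset of $\Omega\cup\Gamma_0$. After a cut-off in time outside $\overline J$, step 2) gives $\|z^\sigma\|_J\le C\|L^Ez^\sigma\|_J$. As $\sigma\to1$, the left-hand side tends to $\|z\|_J>0$. The right-hand side tends to $0$ by continuity of $M$. This is a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorems \ref{thm formula} and \ref{thm books}}

If \eqref{R} fails, Propositions \ref{prop star} and \ref{prop nec} show that all the times considered are infinite. Assume \eqref{R}. Theorem \ref{thm books} follows from Propositions \ref{prop suff} and \ref{prop nec}, because the time direction is analytic.

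If $T>2\mu\max_{\Ob}x_d$, an invisible solution would vanish near $t=T/2$ by Lemma \ref{lem energy} (ii), and hence everywhere by \eqref{energy}. So $\Ti(M)$ is finite.

Propositions \ref{prop star} and \ref{prop nec} give $\Ti(M)\ge\Tg$. If $M$ is analytic near $\Ob$, only $E=\{0\}$ contains no analytic direction, and Proposition \ref{prop suff} gives equality.

Finally, by Gronwall's lemma, the map $u\mapsto y(T)$ depends continuously on $M$ in operator norm. Hence the matrices for which \eqref{syst} is exactly controllable in time $\Tg+1/k$ form an open set. This set contains the polynomial matrices, which are dense. We take the intersection over $k\ge1$.\qed

\section{Largest value of the minimal time}\label{sec frames}

In this section $\Gamma_0=\emptyset$. Let $\Pi\subset\R^{1+d}$ be an affine subspace that contains no line parallel to the time axis. Let $I$ be the set of the $i$ such that $w_i$ is parallel to $\Pi$, and let $K\subset\Ob$ be compact and convex. A \emph{weight} for $(\Pi,K,T)$ is a function $\phi\in C^\infty(\Pi)$ that satisfies, on $\Pi\cap([0,T]\times K)$ and for some $t_0\in(0,T)$,
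$$X_i^2\phi>0\ \ (i\in I),\qquad \phi<0\ \text{ for } t\in\{0,T\},\qquad \phi\ge0\ \text{ for } t=t_0 .$$

\begin{lemma}\label{lem weight}
Assume that there is a weight for $(\Pi,K,T)$. Then $\Pi\cap([0,T]\times K)$ contains no frame of duration $T$. Moreover, a page with affine hull $\Pi$ carries no invisible solution of duration $T$ that vanishes for $x\notin K$.
\end{lemma}

\begin{proof}
A frame $F$ meets $\{t=t_0\}$ for every $t_0\in(0,T)$. Otherwise $t$ would have a local extremum on $F$ with value in $(0,T)$, contrary to (a). Therefore the maximum of $\phi$ on $F$ is non-negative, and it is attained at a point with $0<t<T$. This contradicts (a) and $X_i^2\phi>0$.

Let $z$ be an invisible solution. Choose $\eps>0$ and $\psi\in C_c^\infty(0,T)$ such that $\phi\le-2\eps$ on the part of $\supp z$ where $\psi\ne1$. For $f=\ee^{\tau\phi}\psi z_i$, we have the classical Carleman inequality
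$$\|\ee^{\tau\phi}X_i(\psi z_i)\|^2=\|X_if-\tau(X_i\phi)f\|^2\ge\tau\int(X_i^2\phi)|f|^2 .$$
For large $\tau$ the coupling is absorbed, and $\|\ee^{\tau\phi}\psi z\|\le C\ee^{-2\eps\tau}$. So $z=0$ where $\phi>-\eps$, in particular near $t=t_0$. By \eqref{energy}, $z=0$.
\end{proof}

\begin{lemma}\label{lem peel}
Assume that there is no weight for $(\Pi,K,T)$. Let $0<\delta<T/8$ and let $K^\delta$ be the closed $\delta$-neighborhood of $K$. Then there are $h\in(0,\delta)$ and a compact set $G\subset\Pi\cap(\R\times K^\delta)$ such that $G^\circ=G\cap\{\delta<t<T-\delta\}$ is not empty and
\begin{equation}\label{midpoint}
\text{for every } P\in G^\circ \text{ there is } i\in I \text{ with } P+hw_i\in G \text{ and } P-hw_i\in G .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_i$ be the image of the measure $\max(h-|\sigma|,0)\,d\sigma$ under $\sigma\mapsto\sigma w_i$. Convolution with $X_i^2\mu_i$ is the second difference with step $hw_i$. Let $\kappa$ be the convolution of all the $\mu_i$, $i\in I$, with a non-negative mollifier of radius $h$ on the direction of $\Pi$. We take $h<\delta$ so small that $\kappa$ is supported in the ball of radius $\delta$.

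Put $G_{-1}=\Pi$ and $G_0=\Pi\cap([-\delta,T+\delta]\times K^\delta)$. We obtain $G_{k+1}$ from $G_k$ by removing the points $P$ with $\delta<t<T-\delta$ for which no pair $P\pm hw_i$, $i\in I$, lies in $G_k$. For $k\ge0$ these sets are compact. Since $I$ is finite, their intersection $G$ satisfies \eqref{midpoint}.

Suppose that $G^\circ=\emptyset$. Define $f=3^{-k}$ on $G_{k-1}\setminus G_k$ and $f=0$ on $G$. If $P\in G_{k-1}\setminus G_k$ with $k\ge1$, one point of each pair $P\pm hw_i$ lies outside $G_{k-1}$. Hence
$$f(P+hw_i)+f(P-hw_i)\ge2f(P),\qquad P\in G_0,\ i\in I .$$
On $\Pi\cap([0,T]\times K)$, we thus have $X_i^2(\kappa*f)\ge0$. On the same set, $\kappa*f$ vanishes for $t\in\{0,T\}$ and is positive for $t=T/2$. Then $\kappa*f+\eps t(t-T)-\eps$ is a weight for small $\eps>0$, a contradiction.
\end{proof}

The next lemma is proved in Appendix \ref{app beams}.

\begin{lemma}\label{lem beams}
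Let $G$ be as in Lemma \ref{lem peel}, with $K^\delta\subset\Omega$. Assume that $\dim\Pi\ge2$ and that the $w_i$, $i\in I$, span the direction of $\Pi$. Then some $M\in C^\infty(\Ob)^{n\times n}$ has an invisible solution of duration $T-4\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm frames}]
~
\begin{enumerate}[1)]
\item Consider an invisible solution of duration $T$ for which $E$ does not contain the time direction. Let $\Pi$ be the affine hull of a page on which it is not zero. By Lemma \ref{lem weight} there is no weight for $(\Pi,\Ob,T)$, so Lemma \ref{lem peel} provides a set $G$. Take the union of the segments $[P-hw_i,P+hw_i]$ such that $P$ and $P\pm hw_i$ lie in $G$, and intersect it with $\{\delta\le t\le T-\delta\}$. By \eqref{midpoint}, after a shift in time, this is a frame of duration $T-2\delta$ for the $\delta$-neighborhood of $\Ob$. A homothety whose ratio tends to $1$ as $\delta\to0$ brings it into $\Ob$. So $T\le\Tf$, and Theorem \ref{thm books} gives $\Ti(M)\le\Tf$.

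\item Let $T<\Tf$. By homothety there is a frame of duration $T$ in $[0,T]\times K$, with $K\subset\Omega$ compact and convex. Consider the span of the $w_i$ parallel to its affine hull. Let $\Pi$ be the translate of this span through a point of the frame with $0<t<T$. The intersection of the frame with $\Pi$ is again a frame. If $\Pi$ is a line, then $T\le\Tg=\Ti(0)$. Otherwise, Lemmas \ref{lem weight}--\ref{lem beams} and Proposition \ref{prop nec} give a smooth $M$ with $\Ti(M)\ge T-4\delta$, for any small $\delta$.\qedhere
\end{enumerate}
\end{proof}

\section{Domains in which the coupling has no effect}\label{sec domains}

We now prove Theorem \ref{thm domains}. The case $d=1$ follows from Theorem \ref{thm books} and Proposition \ref{prop star}. The case of a wall with $d\ge2$ is treated in Appendix \ref{app wall}. So we assume $\Gamma_0=\emptyset$. By Theorems \ref{thm formula} and \ref{thm frames}, we have to decide whether $\Tf=\Tg$.

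\subsection{Sufficient conditions}

Let $T>\Tg$. Suppose that there is a frame of duration $T$, and let $\Pi$ be its affine hull. It is not a line, since $T>\ell_i$ for all $i$. We contradict Lemma \ref{lem weight} by exhibiting a weight.

If $\Omega$ is an ellipsoid, it is the unit ball with center $x_0$ of a Euclidean norm $|\cdot|$, and $\ell_i=2/|v_i|$. For $2/T<c<\min_i|v_i|$, the function $|x-x_0|^2-c^2(t-T/2)^2$ is a weight.

If $d=2$, then $\Pi$ is a plane. Its intersections with $\{0\}\times\Ob$ and $\{T\}\times\Ob$ are segments, which are not empty because the frame meets every time slice. Choose affine coordinates $(t,\xi)$ on $\Pi$ in which they are $\{|\xi|\le r_0\}$ and $\{|\xi|\le r_1\}$. No characteristic joins them, so that $T|X_i\xi|>r_0+r_1$ for $i\in I$. Choose $c$ and $t_0$ such that
$$(r_0+r_1)/T<c<\min_{i\in I}|X_i\xi|,\qquad ct_0>r_0,\qquad c(T-t_0)>r_1 .$$
Then $\xi^2-c^2(t-t_0)^2$ is a weight.

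\subsection{Necessary conditions}

Assume that $d\ge3$ and that $\Omega$ is not an ellipsoid. We center the time interval at $0$.
\begin{enumerate}[1)]
\item Take an oriented closed polygon in $\{|t|<1\}$ whose sides are parallel to some of the $w_i$, and extend each side beyond its final vertex into a half-line. We call the union of these half-lines a \emph{pinwheel}. The origin of each half-line is interior to the previous one, so that (a) holds.

It is enough to find at most six velocities, lying in a two-dimensional linear subspace $U$, such that $\Tg\le2$ and some pinwheel stays in $\Omega$ for $|t|\le1$. Indeed, it then stays in $\Omega$ for $|t|\le1+\delta$, with $\delta>0$. Add to all the velocities a small vector $e\notin U$, and apply the map $(t,x)\mapsto(t,x+te)$ to the pinwheel. Now (b) holds as well. For $e$ small enough, the new velocities satisfy $\Tg<2+2\delta\le\Tf$.

\item \emph{Suppose that $\Omega$ has no center of symmetry.} The odd part of its support function is homogeneous but not linear, so it fails to be additive on some plane. Let $\pi$ be the orthogonal projection on this plane. Then $K=\pi\Ob$ has no center of symmetry.

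For every $x'\in K$ there is $y'\in\pi\Omega$ with $2(y'-x')\notin K-K$. Otherwise the support function $H$ of $K-x'$ would satisfy $2H(\xi)\le H(\xi)+H(-\xi)$ for all $\xi$, and it would be even. We now use the fixed point argument of \cite{Bro68}. The condition on $(x',y')$ is open in $x'$. A partition of unity therefore gives a continuous map $K\to K$ that sends each $x'$ to a convex combination of such points $y'$. By Brouwer's theorem it has a fixed point. By Carath\'eodory's theorem, this point is $x'=\sum_l\alpha_l\pi y_l$ with at most three terms, where
$$y_l\in\Omega,\qquad\alpha_l>0,\qquad\textstyle\sum_l\alpha_l=1,\qquad 2(\pi y_l-x')\notin K-K .$$

Put $x=\sum_l\alpha_ly_l\in\Omega$ and $f_l=y_l-x$. Then $\sum_l\alpha_lf_l=0$ and $2f_l\notin\Ob-\Ob$. So the velocities $\pm f_l$ lie in a two-dimensional subspace and satisfy $\Tg<2$. The vectors $\eps\alpha_l(\pm1,f_l)$ have zero sum, and hence are the sides of a closed polygon through $(0,x)$. The half-lines of its pinwheel reach $|t|=1$ within $O(\eps)$ of the points $y_l\in\Omega$. By convexity, this pinwheel is suitable for small $\eps$.

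\item \emph{Suppose that $\Omega$ is the open unit ball of a norm $\|\cdot\|$}, after a translation. The unit vectors $v$ at which the norm is differentiable are dense in the unit sphere. Let $\nu_v$ be the gradient at such a point.

We use a classical characterization of Euclidean norms. If $\nu_v\cdot v'=\nu_{v'}\cdot v$ for all such $v$ and $v'$, then, letting $v'$ run through a basis, we get $\nu_v=Av$ for a fixed matrix $A$. Then $Av\cdot v=1$ on the unit sphere, and $\Omega$ is an ellipsoid. So we can choose $v,v'$ with
$$\alpha:=\nu_v\cdot v'<\beta:=\nu_{v'}\cdot v .$$
Both numbers lie in $(-1,1)$. Indeed, if one of them were $\pm1$, the uniqueness of the supporting functional would give $\nu_{v'}=\pm\nu_v$, and then $\alpha=\beta$.

Take $v_1=v$, $v_2=-v$ and $v_3=v'$, so that $\Tg=2$. The numbers $a_{ij}=1-\nu_{v_i}\cdot v_j$ vanish for $i=j$ and are positive otherwise. Moreover
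$$a_{12}a_{23}a_{31}=2(1+\alpha)(1-\beta)<2(1-\alpha)(1+\beta)=a_{13}a_{21}a_{32}.$$
Hence there are $r_1,r_2,r_3>0$ such that
\begin{equation}\label{cyc}
a_{12}r_2<a_{13}r_3,\qquad a_{31}r_1<a_{32}r_2,\qquad a_{23}r_3<a_{21}r_1 .
\end{equation}
The half-line issued from $\eps\sum_jp_jw_j$ in the direction $\pm w_i$ reaches $t=\pm1$ at a point of norm
$$\Big\|\pm v_i+\eps\sum_jp_j(v_j-v_i)\Big\|=1\mp\eps\sum_ja_{ij}p_j+o(\eps).$$
For small $\eps$, this point is in $\Omega$ if $\pm\sum_ja_{ij}p_j>0$. Consider the hexagon with vertices $\eps(\pm r_1w_1\pm r_2w_2\pm r_3w_3)$, the successive signs being
$$(+,+,-),\ (-,+,-),\ (-,+,+),\ (-,-,+),\ (+,-,+),\ (+,-,-).$$
Its first three sides have the directions $-w_1$, $w_3$ and $-w_2$, and the corresponding conditions are the three inequalities \eqref{cyc}. The other three sides give the same conditions by central symmetry. So its pinwheel is suitable for small $\eps$.\qed
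\end{enumerate}

\appendix

\section{Construction of a smooth coupling}\label{app beams}

We prove Lemma \ref{lem beams}. The solution is a finite sum of beams. Each beam is switched on and off inside a beam of another component, which supplies the required source term.
\begin{enumerate}[1)]
\item We keep in $I$ only one index for each velocity. All the components and coefficients involving other indices are set to zero. We identify $\Pi$ with its direction. Write the polytope $Z=\sum_{i\in I}[-1,1]w_i$ as $\{f_\alpha\le1\text{ for all }\alpha\}$, with finitely many linear forms $f_\alpha$. Let $A_i=\{\alpha:\ f_\alpha(w_i)=0\}$. Lengths along $w_i$ are measured by the variable $t$.

A line parallel to $w_i$ that meets $Z$ does so in a segment of length at least $2$. We claim that such a line meets $Z$ as soon as $f_\alpha\le1$ on it for all $\alpha\in A_i$. If it did not, let $\sigma>1$ be the least number such that it meets $\sigma Z$. The intersection is a non-degenerate segment in the boundary of $\sigma Z$. Some $f_\alpha$ is then identically equal to $\sigma$ on it, and $\alpha\in A_i$, a contradiction.

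\item Let $\eps>0$ be small compared with $h$ and with the distance from $K^\delta$ to $\partial\Omega$. Let $\eta>0$ satisfy $\eta<\frac\eps2|f_\alpha(w_i)|$ for all $i$ and all $\alpha\notin A_i$; in particular $\eta<\eps/2$. Let $\beta\in C^\infty(\R)$ be zero on $(-\infty,0]$ and positive elsewhere. For $P\in G$ we set
$$k_\alpha(P)=\big\lfloor(f_\alpha(P)+\eps)/\eta\big\rfloor,\qquad \rho_P=\prod_\alpha\beta\big(\eta k_\alpha(P)-f_\alpha\big)=g_{P,i}\,\tilde g_{P,i},$$
where $g_{P,i}$ collects the factors with $\alpha\in A_i$ and $\tilde g_{P,i}$ the others. The function $\rho_P$ is supported in $P+\eps Z$ and is positive on $P+\frac\eps2Z$. We have $X_ig_{P,i}=0$, and $g_{P,i}$ does not change when $P$ moves along $w_i$.

By step 1), each line parallel to $w_i$ in $\supp g_{P,i}$ contains a segment of length $2\eps$ lying in $P+\eps Z$. On the middle half of this segment, $f_\alpha<f_\alpha(P)+\eps-\eta$ for $\alpha\notin A_i$. Therefore
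\begin{equation}\label{pos}
\text{each such line contains a segment of length $\eps$ on which }\tilde g_{P,i}>0 .
\end{equation}

\item For $P\in G^\circ$, choose an index $i(P)$ as in \eqref{midpoint}. Let $P^\pm\in G$ be the first of the points $P\pm khw_{i(P)}$, $k\ge1$, that lies outside $G^\circ$ or has another index. The \emph{type} of $P$ is the list of the integers $i(P)$, $k_\alpha(P^-)$ and $k_\alpha(P^+)$. There are finitely many types. For each type $b$ we fix a point $P_b$ of this type. We write $i_b=i(P_b)$ and $g_b=g_{P_b,i_b}=g_{P_b^\pm,i_b}$. If $P_b^\pm\in G^\circ$, we denote its type by $b^\pm$. Then $i_{b^\pm}\ne i_b$.

We keep the beams of a same component apart by means of thin stripes. Choose linear forms $\xi_i$ with $\xi_i(w_i)=0$ and $\xi_i(w_j)\ne0$ for $j\ne i$. Choose non-zero smooth $1$-periodic functions $\vartheta_b\ge0$ with pairwise disjoint supports, and put $\theta_b=\vartheta_b(N\xi_{i_b})$. For large $N$, $\theta_b$ does not vanish identically on any segment of length $\eps$ parallel to some $w_j$, $j\ne i_b$. We put $\theta_{b^\pm}=1$ if $P_b^\pm\notin G^\circ$.

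\item With $i=i_b$, define
$$\sigma_b^\pm=\tilde g_{P_b^\pm,i}\,\theta_{b^\pm},\qquad H_b^\pm=\int_\R\sigma_b^\pm(\cdot+\tau w_i)\,d\tau .$$
The integrand has locally uniformly bounded support in $\tau$, because $f_\alpha(w_i)$ takes both signs. So $H_b^\pm$ is smooth and constant along $w_i$. By \eqref{pos}, it is positive on $\supp g_b$. Hence
$$z_b=g_b\theta_b\int_{-\infty}^0\Big(\frac{\sigma_b^-}{H_b^-}-\frac{\sigma_b^+}{H_b^+}\Big)(\cdot+\tau w_i)\,d\tau$$
is smooth. It is supported in $[P_b^-,P_b^+]+\eps Z\subset\R\times\Omega$, and
\begin{equation}\label{Xzb}
X_iz_b=\frac{\theta_b}{H_b^-}\,\rho_{P_b^-}\theta_{b^-}-\frac{\theta_b}{H_b^+}\,\rho_{P_b^+}\theta_{b^+}.
\end{equation}
If $P$ is any point of type $b$, then $\rho_{P_b^\pm}=\rho_{P^\pm}$, and the times of $P^-$ and $P^+$ differ from that of $P$ by at least $h$. Consequently $z_b=g_b\theta_b$ near $P+\eps Z$.

\item Put $z_i=\sum_{i_b=i}z_b$. Since the stripes are disjoint, each $z_b$ is the product of $z_{i_b}$ and a smooth function. Consider one term of \eqref{Xzb}, with end point $P'=P_b^\pm$. If $P'\notin G^\circ$, it vanishes for $2\delta<t<T-2\delta$. Otherwise $P'$ has type $b'=b^\pm$ and, near $P'+\eps Z$,
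$$\rho_{P'}\theta_{b'}=\tilde g_{P',i_{b'}}\,g_{b'}\theta_{b'}=\tilde g_{P',i_{b'}}\,z_{b'} .$$
Using a cut-off function equal to $1$ on $\supp\rho_{P'}$, we can write this term as a smooth function on $\Pi$ times $z_{i_{b'}}$.

Thus $X_iz_i+\sum_jm_{ji}z_j=0$ for $2\delta<t<T-2\delta$, with $m_{ji}\in C^\infty(\Pi)$. The projection $(t,x)\mapsto x$ is injective on $\Pi$, so the $m_{ji}$ are restrictions of smooth functions of $x$ alone. By \eqref{midpoint}, $G^\circ$ contains a point $P$ with $|t-T/2|\le h$. If $b$ is its type, $z_b=g_b\theta_b$ is not identically zero on $P+\frac\eps2Z$. Finally, $\Pi\cap\{s\ge0\}$ is a page, with $E$ spanned by the $\gamma_i-\gamma_j$, $i,j\in I$. After a shift in time, $z$ is an invisible solution of duration $T-4\delta$.\qed
\end{enumerate}

\section{A counterexample in the presence of a wall}\label{app wall}

Let $d\ge2$ and $\Gamma_0\ne\emptyset$. We construct a system with $n=3$ and smooth $M$ such that $\Ti(0)\le2$ and $\Ti(M)\ge2.1$.
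\begin{enumerate}[1)]
\item Take $x_0\in\Gamma_0$ and a point $x_0+e\in\Ob$ at which $x_d$ is maximal. Let $e'\ne0$ be parallel to the wall and so small that $x_0+\xi e+te'\in\Omega\cup\Gamma_0$ for $0\le\xi\le0.91$ and $0\le t\le2.1$. Set
$$v_1=e+e',\qquad v_2=-\tfrac12e+e',\qquad v_3=-e+e',\qquad Q=\begin{pmatrix}\frac12&1\end{pmatrix}.$$
Then $\B$ is spanned by $(1,1,1)$. Looking at the coordinate $x_d$, we get $\ell_1,\ell_3\le1$ and $\ell_2\le2$. Also $T_Q=T_1+\min(T_2,T_3)\le2$. Hence $\Ti(0)=\Tg\le2$.

\item The half-plane $\{(t,x_0+\xi e+te'):\ \xi\ge0\}$ is the single page of a book. In the coordinates $(t,\xi)$, the functions $\alpha_1=t-\xi$, $\alpha_2=t+2\xi$ and $\alpha_3=t+\xi$ satisfy $X_i\alpha_i=0$. Let $\beta\in C_c^\infty(-0.01,0.01)$ be equal to $1$ on $[-0.005,0.005]$. Let $\Theta$ be smooth, equal to $0$ to the left of the latter interval and to $1$ to its right. Define
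\begin{align*}
z_1&=\beta(\alpha_1-0.9)\,\Theta(1.5-\alpha_2)+\beta(\alpha_1-1.2),\\
z_2&=\beta(\alpha_2-0.9)+\beta(\alpha_2-1.2)+\beta(\alpha_2-1.5)\,\Theta(1.2-\alpha_1),\\
z_3&=\beta(\alpha_3-0.9)+\beta(\alpha_3-1.2)\,\Theta(\alpha_1-0.9).
\end{align*}
On $\xi=0$, the three functions are equal to $\beta(t-0.9)+\beta(t-1.2)$. For $0\le t\le2.1$, they vanish when $\xi>0.91$.

\item On $\supp X_1z_1$ we have $|\alpha_1-0.9|\le0.01$ and $|\alpha_2-1.5|\le0.005$, so $z_2=1$. On $\supp X_2z_2$ we have $|\alpha_1-1.2|\le0.005$, so $z_1=1$. On $\supp X_3z_3$ we have $|\alpha_1-0.9|\le0.005$ and $\alpha_2=(3\alpha_3-\alpha_1)/2<1.4$, so $z_1=1$. Hence $L^Ez=0$ if we take
$$m_{21}=-X_1z_1,\qquad m_{12}=-X_2z_2,\qquad m_{13}=-X_3z_3,$$
and zero for the other entries. Since $e$ and $e'$ are linearly independent, these are restrictions to the page of smooth functions of $x$ alone. So $z$ is an invisible solution of duration $2.1$, and Proposition \ref{prop nec} gives $\Ti(M)\ge2.1$.\qed
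\end{enumerate}

\end{document}
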